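# Existence of Higher-Order Adjacent Derivatives in Banach Spaces and Comparison with Generalized Adjacent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space containing no copy of $c_0$, and let $m\ge2$. It is shown that if one separating (for instance, coercive) locally Lipschitz function on $X$ has $m$th-order adjacent derivatives at all points and in all directions, then $X$ has a bump function with Lipschitz $(m-1)$th derivative. No convexity or Gâteaux differentiability is assumed, and the converse holds for separable $X$. It follows that $X$ contains a bounded convex body with nonempty second-order adjacent sets in all tangent directions exactly when $X$ has an equivalent $2$-uniformly smooth norm. Moreover, if $X$ is infinite dimensional, the classical and the generalized $m$th-order adjacent sets of every bounded convex body in $X$ differ somewhere.

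## 1. Introduction

Higher-order optimality conditions and dual problems in set-valued optimization are commonly written in terms of the adjacent sets of Aubin and Frankowska [1]. Li et al. [2, 3] used these sets to obtain optimality conditions and Mond-Weir duality, and Li and Chen [4] built higher-order epiderivatives from them. The sets are defined by one-sided limits along curves. They therefore allow corners, and they make sense in every normed space.

However, higher-order adjacent sets can be empty. Wang and Li [5] replaced a set by its cone hull before taking the limit, and based a duality theory on the resulting generalized adjacent sets. Their examples show that the generalized sets can be nonempty when the classical ones are empty, and that the two can differ when both are nonempty. This raises two questions. Can the emptiness be avoided by restricting the theory to well-behaved nonsmooth data? For which data do the two constructions agree?

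We show that the answers depend on the decision space. Let $X$ be a Banach space containing no copy of $c_0$, for example, a reflexive space or an $L_1$ space, and let $m\ge2$.

1. Some separating locally Lipschitz function on $X$ has one-sided expansions with remainder $O(t^m)$ along all rays if and only if $X$ has a $C^{m-1,1}$ bump function (Theorem 4.1). For an infinite-dimensional $L_p$ space, $1\le p<\infty$, this means that $p\ge m$ or $p$ is even.
2. Such functions exist for every $m$ if and only if $X$ has a separating polynomial (Theorem 4.4).
3. Some bounded convex body in $X$ has nonempty second-order adjacent sets at all points and in all tangent directions if and only if $X$ has an equivalent $2$-uniformly smooth norm (Theorem 5.3).
4. Some bounded convex body in $X$ has the same classical and generalized $m$th-order adjacent sets everywhere if and only if $\dim X<\infty$ (Theorem 5.3).

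The closest earlier results concern smooth functions and polyhedral norms. Kurzweil [6] limited the smoothness of bump functions on $\ell_p$. In spaces without $c_0$, Fabian et al. [7] passed from locally Lipschitz derivatives to Lipschitz derivatives, and Deville [8] obtained separating polynomials from $C^\infty$ bump functions. Pointwise hypotheses, such as second-order Gâteaux differentiability, are known to give a $2$-uniformly smooth norm under the stronger Radon-Nikodým property; see [9–11]. Fonf [12] proved that infinite-dimensional polyhedral Banach spaces contain $c_0$. The hypothesis used here is pointwise, directional and one-sided, so it covers smooth functions and polyhedral norms together.

The proof starts from the compactness argument of [7, 9]. The new step moves the compact set produced by that argument away from all singular points of the function.

Section 2 fixes the notation and lists the known results that are used. Section 3 removes the singular points. Section 4 treats the existence of adjacent derivatives, and Section 5 compares the classical and the generalized constructions.

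## 2. Preliminaries and Notations

Below, $X$ is a real Banach space, $B(x,r)$ is an open ball and $m\ge2$ is an integer. "Contains $c_0$" means "has a subspace isomorphic to $c_0$". Polynomials are continuous. A convex body is a closed convex set with nonempty interior. We write $t_+=\max\{t,0\}$ and
$$\Delta_h^jf(x)=\sum_{i=0}^j(-1)^{j-i}\binom ji f(x+ih).$$

*Definition 2.1* (see [1, 5]). Let $x\in K\subset X$. The $m$th-order adjacent set $T_K^{\flat(m)}(x,u_1,\dots,u_{m-1})$ consists of all $u_m$ such that
$$d(x+tu_1+\dots+t^mu_m,\,K)=o(t^m),\qquad t\to0^+. \tag{2.1}$$
The generalized adjacent set $G\text{-}T_K^{\flat(m)}(x,u_1,\dots,u_{m-1})$ is defined by (2.1) with $x+\operatorname{cone}(K-x)$ in place of $K$.

The generalized set contains the classical one. If $K$ is convex, we write $T_K(x)=\overline{\operatorname{cone}}(K-x)$. Then
$$0\in G\text{-}T_K^{\flat(m)}(x,u,0,\dots,0)\qquad\text{for all }u\in T_K(x). \tag{2.2}$$

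The adjacent derivatives of a map $H$ are the set-valued maps whose graphs are the adjacent sets of $\operatorname{graph}H$. If $H$ is locally Lipschitz, then (2.1) for its graph and the directions $(u_i,v_i)$ is equivalent to
$$H(x+tu_1+\dots+t^mu_m)=H(x)+tv_1+\dots+t^mv_m+o(t^m). \tag{2.3}$$

*Definition 2.2.* Let $f:X\to\mathbb R$ be locally Lipschitz.

(i) $f$ *has $m$th-order adjacent derivatives* if, for all $x,u_1,\dots,u_m$, there are $v_1,\dots,v_m$ such that (2.3) holds for $f$.

(ii) $f$ satisfies $(E_m)$ if, for all $x,u\in X$, there is a polynomial $\pi_{x,u}$ of degree less than $m$ such that
$$f(x+tu)=\pi_{x,u}(t)+O(t^m),\qquad t\to0^+. \tag{2.4}$$

(iii) $f$ is *separating* if $\inf_{\|h\|=\rho}|f(x_0+h)-f(x_0)|>0$ for some $x_0\in X$ and $\rho>0$.

Clearly (i) implies (ii). No uniformity in $x$ or $u$ is required in (2.4). Coercive functions are separating, and so are *bump functions*, that is, nonzero functions with bounded support.

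A function is called $C^{m-1,1}$ on an open convex set if it is bounded there, has bounded Fréchet derivatives up to order $m-1$, and the last derivative is Lipschitz. The space $X$ is called *$2$-smoothable* if it has an equivalent $2$-uniformly smooth norm, that is, one with $\|x+h\|+\|x-h\|\le2+c\|h\|^2$ for $\|x\|=1$.

**Lemma 2.3.** *The following statements are known.*

(i) (See [13].) *Suppose that $X$ does not contain $c_0$ and that the sums $\sum_{i\in I}h_i$, $I$ finite, form a bounded set. Then $\sum h_i$ converges unconditionally. In particular, $h_i\to0$ and these sums form a relatively compact set.*

(ii) (See [7] and [9, Chapters IV and V].) *A Banach space with a $C^{1,1}$ bump function is $2$-smoothable. A $2$-smoothable space is superreflexive and has type $2$ and finite cotype.*

(iii) (See [6].) *If $\ell_p$, $1\le p<\infty$, has a separating polynomial, then $p$ is an even integer.*

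(iv) (See [8].) *An infinite-dimensional Banach space with a $C^\infty$ bump function contains $c_0$ or $\ell_{2k}$ for some integer $k\ge1$.*

*Remark 2.4.* Let $f$ be continuous on $B(x_0,2\rho)$, with $|f(x_0+h)-f(x_0)|\ge\eta>0$ for $\|h\|=\rho$. Take a smooth $\chi$ with $\chi(0)=1$ and compact support in $(-\eta,\eta)$. Put $b=\chi(f-f(x_0))$ on $B(x_0,\rho)$ and $b=0$ elsewhere. Then $b$ vanishes near each point of the boundary sphere. Thus $b$ is a bump function, and it is locally Lipschitz, satisfies (2.4), or is $C^\infty$, whenever $f$ has that property on $B(x_0,2\rho)$.

We also need a standard consequence of bounded differences.

**Lemma 2.5.** *Let $W\subset X$ be an open ball, and let $f$ be continuous with $|f|\le M$ on $B(a,\delta)$. Suppose that*
$$|\Delta_{tu}^mf(y)|\le Mt^m\quad\text{whenever }u\in W,\ 0<t<\delta,\ y,\,y+mtu\in B(a,\delta). \tag{2.5}$$
*Then $f$ is $C^{m-1,1}$ on $B(a,\delta/4)$, with bounds depending only on $m,M,\delta$ and $W$.*

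*Proof.* Let $E$ be a finite-dimensional subspace containing $a$ and the center $w$ of $W$. Let $g$ be a mollification of $f|_E$ with radius less than $\delta/4$. For $y\in E\cap B(a,\delta/2)$, we have $|g(y)|\le M$, and (2.5) gives $|D^mg(y)[u]^m|\le M$ for $u\in W\cap E$. The polarization identity
$$2^mm!\,D^mg(y)[h_1,\dots,h_m]=\sum_{\varepsilon_i=\pm1}\varepsilon_1\cdots\varepsilon_m\,D^mg(y)\Big[w+\sum_i\varepsilon_ih_i\Big]^m$$
then bounds $\|D^mg(y)\|$. Hence, for $y\in E\cap B(a,\delta/4)$, the Taylor polynomial of $g$ at $y$ of degree $m-1$ is bounded on the ball of radius $\delta/4$. This bounds its homogeneous parts and, by polarization, the lower derivatives.

These bounds do not depend on $E$ or on the mollifier. By the Arzelà-Ascoli theorem, $f|_E$ is $C^{m-1,1}$ on $E\cap B(a,\delta/4)$ with the same bounds. The derivatives for different $E$ are compatible and satisfy uniform Taylor estimates, so they define the Fréchet derivatives of $f$. □

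## 3. Traps and Removable Sets

In this section, $X$ does not contain $c_0$ and $f:X\to\mathbb R$ is locally Lipschitz. For a nonempty finite set $P\subset X$, put
$$\omega_P(h)=\max_{p\in P}|f(p+h)-f(p)|.$$
Then
$$\omega_P(v+h)\le\omega_P(v)+\omega_{P+v}(h). \tag{3.1}$$
For $\eta>0$, let $V(P,\eta)$ be the connected component of $0$ in the open set $\{h\mid\omega_P(h)<\eta\}$. It is open and path connected.

*Definition 3.1.* A compact set $Q\subset X$ is a *trap* if, for every $r>0$, there are a nonempty finite set $P\subset Q$ and $\eta>0$ such that $V(P,\eta)\subset B(0,r)$.

The next lemma is a form of the compact variational principle in [9, Chapter V], which goes back to [7].

**Lemma 3.2.** *If $V(P,\eta)$ is bounded, then there is a compact set $R\subset\overline{V(P,\eta)}$ such that $P+R$ is a trap.*

*Proof.* We construct finite sets $R_i\subset V(P,\eta)$ which contain $0$ and on which $\omega_P\le(1-2^{-i})\eta$. Let $R_0=\{0\}$. Given $R_{i-1}$, put $V_i=V(P+R_{i-1},2^{-i}\eta)$.

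Let $v\in R_{i-1}$. The set $v+V_i$ is connected and contains $v$, and on it $\omega_P<(1-2^{-i})\eta$ by (3.1). Hence $v+V_i\subset V(P,\eta)$. In particular, $V_i$ is bounded. Choose $h_i\in V_i$ with $2\|h_i\|\ge\sup_{h\in V_i}\|h\|$, and put $R_i=R_{i-1}\cup(R_{i-1}+h_i)$.

All sums of finitely many distinct terms of $(h_i)$ lie in $V(P,\eta)$. By Lemma 2.3(i), the closure $R$ of $\bigcup_iR_i$ is compact and $h_i\to0$. Thus the sets $V_i$ shrink to $0$, and $P+R$ is a trap. □

*Definition 3.3.* Let $A\subset X$ be closed. A nonempty finite set $S$ is a *guard* against $A$, with tolerance $\theta>0$, if
$$\omega_S(v)\le\theta\quad\Longrightarrow\quad(S+v)\cap A=\emptyset. \tag{3.2}$$
The set $A$ is *removable* if every ball centered at a point of $A$ contains a guard against $A$.

A finite union of guards is a guard. By (3.1), if $S$ is a guard with tolerance $\theta$ and $\omega_S(h)<\theta$, then $S+h$ is also a guard.

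The following proposition is the main step. We repeat the construction of Lemma 3.2, replacing each point that comes close to $A$ by a guard. Translates of a guard never need to be replaced, so the errors do not accumulate.

**Proposition 3.4.** *If an open set $O$ contains a trap and $A$ is removable, then $O\setminus A$ contains a trap.*

*Proof.* Let $Q\subset O$ be a trap. By compactness, there are $r,L>0$ such that, for every $q\in Q$, the ball $B(q,4r)$ lies in $O$ and $f$ is $L$-Lipschitz on it. Choose a finite $P\subset Q$ and $\eta>0$ with $V(P,\eta)\subset B(0,r)$. Fix $\delta\in(0,r]$ with $4L\delta\le\eta/2$, and put $\varepsilon_i=(1-2^{-i})\eta/2$.

We construct finite sets $R_i,F_i,S_i$ with the following properties.

(a) $R_i\subset V(P,\eta)$, $F_i\subset P+R_i$, and $S_i\subset P+R_i+B(0,2\delta)$. The set $S_i$ is empty or is a guard against $A$.

(b) For each $p\in P$ and $v\in R_i$, either
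$$p+v\in F_i,\qquad|f(p+v)-f(p)|\le\varepsilon_i, \tag{3.3}$$
or there is $s\in S_i$ such that
$$\|s-p-v\|<2\delta,\qquad|f(s)-f(p)|\le\varepsilon_i+2L\delta. \tag{3.4}$$

(c) $d(x,A)\ge\delta$ for all $x\in F_i$.

First note that (c) can be arranged whenever (a) and (b) hold. Indeed, let $x\in F_i$ with $d(x,A)<\delta$. Since $A$ is removable, $B(x,2\delta)$ contains a guard. Delete $x$ from $F_i$ and add this guard to $S_i$. On the guard, $f$ differs from $f(x)$ by at most $2L\delta$. Thus each pair $(p,v)$ which satisfied (3.3) with $p+v=x$ now satisfies (3.4).

Start with $R_0=\{0\}$, $F_0=P$, $S_0=\emptyset$, and arrange (c). Given stage $i-1$, put $P'=F_{i-1}\cup S_{i-1}$, which is nonempty by (b). Choose $\theta\in(0,\varepsilon_i-\varepsilon_{i-1}]$ not exceeding the tolerance of $S_{i-1}$, if that set is nonempty. We stop if
$$V(P',\theta)\subset B(0,\delta/2). \tag{3.5}$$

Otherwise, $V(P',\theta)$ contains a path from $0$ to a point $h_i$ with $\|h_i\|=\delta/2$, along which the norm is at most $\delta/2$. Let $h$ lie on this path, and let $p\in P$, $v\in R_{i-1}$. In both cases of (b), some $s\in P'$ satisfies (3.4) at stage $i-1$. The points $p+v+h$ and $s+h$ lie in $B(p,4r)$. Therefore
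$$\begin{aligned}|f(p+v+h)-f(p)|&\le|f(p+v+h)-f(s+h)|+|f(s+h)-f(s)|+|f(s)-f(p)|\\&\le2L\delta+\theta+\varepsilon_{i-1}+2L\delta<\eta.\end{aligned} \tag{3.6}$$
The translated path starts at $v\in V(P,\eta)$, so $v+h_i\in V(P,\eta)$. Put
$$R_i=R_{i-1}+\{0,h_i\},\qquad F_i=F_{i-1}+\{0,h_i\},\qquad S_i=S_{i-1}+\{0,h_i\}.$$
Since $\omega_{P'}(h_i)<\theta$, these sets satisfy (a) and (b). We then arrange (c).

If the process never stopped, then all sums of finitely many distinct terms of $(h_i)$ would lie in $B(0,r)$, while $\|h_i\|=\delta/2$. This contradicts Lemma 2.3(i). Hence (3.5) holds at some stage.

By Lemma 3.2, there is a trap $P'+R$ with $R\subset\overline{V(P',\theta)}$. Each $v\in R$ satisfies $\|v\|\le\delta/2$ and $\omega_{P'}(v)\le\theta$. So $F_{i-1}+v$ misses $A$ by (c), and $S_{i-1}+v$ misses $A$ by (3.2). Finally, $P'+R\subset P+B(0,r+3\delta)\subset O$. □

Let $\Omega$ be the open set of points $x$ such that $f$ is $C^{m-1,1}$ on some ball around $x$.

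**Proposition 3.5.** *If $X$ is separable and $f$ satisfies $(E_m)$, then $X\setminus\Omega$ is covered by countably many removable sets.*

*Proof.* Fix a countable dense set $X_0\subset X$. For $n\in\mathbb N$, let $H_n$ be the set of pairs $(x,u)$ for which some polynomial $\pi$ of degree less than $m$ satisfies
$$|f(x+tu)-\pi(t)|\le n|t|^m,\qquad|t|\le1/n. \tag{3.7}$$
Define $H_n^+$ in the same way with $0\le t\le1/n$. Both sets are closed. Indeed, along a convergent sequence of pairs, the polynomials are bounded at $m$ fixed points, so they have a convergent subsequence.

*Sets of the first kind.* For $n\in\mathbb N$ and an open ball $W$ with center in $X_0$ and rational radius, consider the closed set
$$A=\{x\in X\setminus\Omega\mid\{x\}\times W\subset H_n\}.$$
Let $a\in A$, and let $0<\delta\le1/(mn)$ be so small that $f$ is bounded on $B(a,\delta)$. Since $a\notin\Omega$, Lemma 2.5 gives $u\in W$, $t\in(0,\delta)$ and $y$ such that $S=\{y+itu\mid0\le i\le m\}$ lies in $B(a,\delta)$ and
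$$|\Delta_{tu}^mf(y)|>2^m(nm^m+1)t^m.$$
If $\omega_S(v)\le t^m$, then $|\Delta_{tu}^mf(y+v)|>2^mn(mt)^m$. If a point of $S+v$ belonged to $A$, then (3.7) at that point would give the opposite inequality. So $S$ is a guard, and $A$ is removable.

*Sets of the second kind.* For $1\le j<m$, put
$$\nu_j(s)=\sum_{i=0}^j(-1)^{j-i}\binom ji(s+i)_+^j.$$
On $(-1,0)$, we have $\nu_j(s)=j!-|s|^j$. So we can fix $s_j\in(-1,0)$ with
$$\kappa_j:=\min_{0\le i\le j}|\nu_j(s_j)-\nu_j(-i)|>0.$$
Let $u\in X_0$, $n\in\mathbb N$ and $\alpha,\beta\in\mathbb Q$ with $\beta\ne0$, and put $\gamma=\kappa_j|\beta|/4$. Let $A$ be the set of points $x$ for which some polynomial $\sigma$ of degree less than $j$ satisfies
$$|f(x+tu)-\sigma(t)-\alpha t^j-\beta t_+^j|\le(2j)^{-j}\gamma|t|^j,\qquad|t|\le1/n. \tag{3.8}$$
As before, $A$ is closed. For $x\in A$, $s\in[-j,0]$ and $0<t\le1/(jn)$, (3.8) gives
$$\big|t^{-j}\Delta_{tu}^jf(x+stu)-j!\,\alpha-\beta\nu_j(s)\big|\le\gamma. \tag{3.9}$$

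Let $a\in A$ and $0<t\le1/(jn)$. Put $y=a+s_jtu$ and $S=\{y+itu\mid0\le i\le j\}$. Suppose that $\omega_S(v)\le2^{-j}\gamma t^j$ and that $x=y+v+itu\in A$ for some $i\in\{0,\dots,j\}$. The numbers $t^{-j}\Delta_{tu}^jf(y)$ and $t^{-j}\Delta_{tu}^jf(y+v)$ differ by at most $\gamma$. Applying (3.9) at $a$ with $s=s_j$ and at $x$ with $s=-i$, we obtain $\kappa_j|\beta|\le3\gamma$, a contradiction. So $S$ is a guard. Since $t$ can be arbitrarily small, $A$ is removable.

*The covering.* Let $x\notin\Omega$. Suppose first that the polynomials $\pi_{x,u}(t)$ and $\pi_{x,-u}(-t)$ differ for some $u\in X_0$. Their constant terms agree. If $j$ is the first degree at which they differ, then
$$f(x+tu)=\sigma(t)+\alpha_0t^j+\beta_0t_+^j+o(|t|^j),\qquad\deg\sigma<j,\quad\beta_0\ne0.$$
Thus (3.8) holds for rational $\alpha,\beta$ close to $\alpha_0,\beta_0$ and large $n$.

Suppose now that these polynomials agree for every $u\in X_0$. The closed sets $\{u\mid(x,u),(x,-u)\in H_n^+\}$ cover $X$. By Baire's theorem, one of them contains a ball $W$ with center in $X_0$ and rational radius. For $u\in W\cap X_0$, the two one-sided estimates combine to give $(x,u)\in H_n$. Since $H_n$ is closed, this holds for all $u\in W$. So $x$ lies in a set of the first kind. □

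**Theorem 3.6.** *Let $X$ be separable and not contain $c_0$. Let $f$ be separating and locally Lipschitz, and let it satisfy $(E_m)$. Then there are a nonempty finite set $P$ and $r,\eta>0$ such that $V(P,\eta)\subset B(0,r)$ and $f$ is $C^{m-1,1}$ on $B(p,2r)$ for every $p\in P$.*

*Proof.* Since $f$ is separating, some set $V(\{x_0\},\eta)$ is bounded. By Lemma 3.2, $X$ contains a trap. We claim that $\Omega$ contains one.

Suppose not. Traps are compact, so Zorn's lemma gives an open set $O\supset\Omega$ which is maximal among the open sets containing no trap. The closed set $X\setminus O$ is nonempty. By Proposition 3.5 and Baire's theorem, there are an open set $U$ and a removable set $A$ with
$$\emptyset\ne U\setminus O\subset A.$$
By maximality, $O\cup U$ contains a trap. By Proposition 3.4, so does $(O\cup U)\setminus A$. This set lies in $O$, which is a contradiction.

Let $Q\subset\Omega$ be a trap. By compactness, there is $r>0$ such that $f$ is $C^{m-1,1}$ on $B(q,2r)$ for all $q\in Q$. Now choose $P$ and $\eta$ from Definition 3.1. □

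## 4. Existence of Higher-Order Adjacent Derivatives

In this section, we determine the spaces without $c_0$ on which a separating locally Lipschitz function can satisfy $(E_m)$.

**Theorem 4.1** (fixed order). *Let $X$ be a Banach space not containing $c_0$, and let $m\ge2$. The following statements are equivalent.*

(i) *Some separating locally Lipschitz function on $X$ satisfies $(E_m)$.*

(ii) *$X$ has a $C^{m-1,1}$ bump function.*

*If $X$ is separable, they are also equivalent to the following statement.*

(iii) *Some separating locally Lipschitz function on $X$ has $m$th-order adjacent derivatives.*

*Proof.* Each of (ii) and (iii) clearly implies (i).

(i)$\Rightarrow$(ii). Assume first that $X$ is separable. Take $P,r,\eta$ from Theorem 3.6 and $\chi$ as in Remark 2.4. Put
$$b(h)=\prod_{p\in P}\chi\big(f(p+h)-f(p)\big),\qquad h\in V(P,\eta), \tag{4.1}$$
and $b=0$ elsewhere. The product in (4.1) is $C^{m-1,1}$ on $B(0,2r)$. At a boundary point of $V(P,\eta)$, we have $\omega_P=\eta$, so the product vanishes nearby. Thus, near each point, $b$ equals either the product or zero. Hence $b$ is $C^{m-1,1}$ on $X$. It has bounded support and $b(0)=1$.

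Now let $X$ be arbitrary. For each closed separable subspace $Y$, the function $f(x_0+\cdot)$ satisfies (i) on $Y$. So, for some $c$, there is a $c$-Lipschitz function $b_Y$ on $Y$ which vanishes outside the unit ball and satisfies
$$b_Y(0)=1,\qquad|\Delta_h^mb_Y(y)|\le c\|h\|^m. \tag{4.2}$$
One constant $c$ serves all $Y$. Otherwise, there would be subspaces $Y_n$ for which $c=n$ fails, and no constant would serve their closed span.

Let $b$ be the pointwise limit of the $b_Y$ along an ultrafilter refining the order filter of the closed separable subspaces. Then $b$ is a Lipschitz bump function satisfying (4.2) on $X$. By Lemma 2.5, it is $C^{m-1,1}$.

(ii)$\Rightarrow$(iii). We use the convolution method of [7]. Let $b$ be the bump function and let $(e_i)$ be dense in the unit sphere. Let $\tau_i$ be independent random variables with smooth densities supported in $[-2^{-i}\varepsilon,2^{-i}\varepsilon]$. For small $\varepsilon>0$,
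$$f(x)=\mathbb E\,b\Big(x+\sum_i\tau_ie_i\Big)$$
is a $C^{m-1,1}$ bump function. It is $C^\infty$ on every translate of $\operatorname{span}\{e_1,\dots,e_k\}$. Fix $x$ and put
$$\lambda_t(u)=t^{-m}\Big(f(x+tu)-\sum_{j<m}\frac{t^j}{j!}D^jf(x)[u]^j\Big).$$
As $t\to0^+$, $\lambda_t(u)$ converges for $u$ in the span of the $e_i$. Taylor's formula for $Df$ gives $\|D\lambda_t(u)\|\le c\|u\|^{m-1}$ with $c$ independent of $t$. Hence $\lambda_t(u(t))$ converges whenever $u(t)$ converges in $X$. Taking $u(t)=u_1+tu_2+\dots+t^{m-1}u_m$ gives (2.3). □

*Remark 4.2.* A twice Fréchet differentiable function is locally Lipschitz and satisfies $(E_2)$. So a Banach space with a twice Fréchet differentiable bump function contains $c_0$ or is $2$-smoothable. To our knowledge, this case was previously known only with a locally Lipschitz derivative [7], or under an additional geometric assumption such as the Radon-Nikodým property [9–11]. Some results of the latter kind allow functions which are merely continuous, and Theorem 4.1 does not cover those functions.

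The argument of the next lemma is due to Kurzweil and Deville [6, 8].

**Lemma 4.3.** *If $X$ has cotype $q<m$ and a $C^{m-1,1}$ bump function, then $X$ has a separating polynomial.*

*Proof.* Let $b(0)=1$ and $b=0$ outside the unit ball. There are $c>0$ and polynomials $\Pi_x$ with $|b(x+h)-b(x)-\Pi_x(h)|\le c\|h\|^m$.

Suppose that no polynomial is separating. Apply this to $\sum_{x\in R}\Pi_x^2$, where $R$ is finite. For each $\delta>0$, we find $h$ with $\|h\|=\delta$ and $|b(x+h)-b(x)|\le2c\delta^m$ for all $x\in R$.

Put $\delta=(4cN)^{-1/m}$. Choosing successively, we obtain $h_1,\dots,h_N$ of norm $\delta$ such that $b\ge1/2$ at all their subset sums. Hence $\|\sum_i\pm h_i\|\le2$ for all signs. By cotype, $N^{1/q-1/m}$ is bounded in $N$, a contradiction. □

**Theorem 4.4** (all orders). *Let $X$ be a Banach space not containing $c_0$. Then Theorem 4.1(i) holds for every $m$ if and only if $X$ has a separating polynomial. In this case, $X$ is finite dimensional or contains some $\ell_{2k}$.*

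*Proof.* Suppose that (i) holds for every $m$. The case $m=2$ and Lemma 2.3(ii) show that $X$ has some finite cotype $q$. Now apply Theorem 4.1 and Lemma 4.3 with $m>q$. The converse is immediate. The last assertion follows from Remark 2.4 and Lemma 2.3(iv). □

**Corollary 4.5.** *Let $X=L_p(\mu)$ be infinite dimensional, $1\le p<\infty$. Then Theorem 4.1(i) holds if and only if $p\ge m$ or $p$ is an even integer.*

*Proof.* If $p$ is even, then $\|x\|^p$ is a polynomial. If $p\ge m$, then $\|x\|^p$ satisfies $(E_m)$ by Taylor's formula and Hölder's inequality.

Conversely, suppose that (i) holds and $p<m$. Since $X$ does not contain $c_0$, it has a $C^{m-1,1}$ bump function. So $X$ has type $2$, which forces $p\ge2$. Then $X$ has cotype $p<m$, and Lemma 4.3 gives a separating polynomial. Since $X$ contains $\ell_p$ isometrically, $p$ is even by Lemma 2.3(iii). □

For a constrained vector problem, the obstruction appears near every point at which a Lagrangian satisfies a growth condition.

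**Corollary 4.6.** *Suppose that $X$ does not contain $c_0$ and has no $C^{m-1,1}$ bump function. Let $F:X\to Y$ and $G:X\to Z$ be locally Lipschitz maps into normed spaces, and put $H=(F,G)$. Let $\Lambda=\phi\circ F+\psi\circ G$, where $\phi\in Y^*$ and $\psi\in Z^*$. Assume that, for some $c,k>0$,*
$$\Lambda(x)\ge\Lambda(x_0)+c\|x-x_0\|^k\qquad\text{near }x_0.$$
*Then every neighborhood of $x_0$ contains a point $x$ such that, for some $u\in X$ and all $v_1,\dots,v_{m-1}\in Y\times Z$,*
$$T_{\operatorname{graph}H}^{\flat(m)}\big((x,H(x)),(u,v_1),(0,v_2),\dots,(0,v_{m-1})\big)=\emptyset.$$

*Proof.* Otherwise, (2.3) and the Lipschitz condition give (2.4) for $\Lambda$ at all $x$ near $x_0$ and all $u$. Remark 2.4 then produces a function satisfying Theorem 4.1(i), a contradiction. □

## 5. Comparison with Generalized Adjacent Sets

We now ask when taking the cone hull makes no difference. Write $f'(x;u)$ for the one-sided directional derivative. A Banach space is *$c_0$-saturated* if each of its infinite-dimensional closed subspaces contains $c_0$.

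**Theorem 5.1.** *Let $X$ be any Banach space. Suppose that a separating locally Lipschitz function $f$ satisfies*
$$f(x+tu)=f(x)+tf'(x;u)+o(t^2),\qquad t\to0^+, \tag{5.1}$$
*for all $x,u\in X$. Then $X$ is $c_0$-saturated.*

*Proof.* Suppose not. By restricting $f(x_0+\cdot)$ to a subspace, we may assume that $X$ is separable and infinite dimensional, and does not contain $c_0$. Apply Theorem 3.6 with $m=2$.

Along a segment in $B(p,2r)$, the derivative of $f$ is Lipschitz. By (5.1), the second derivative along the segment is zero wherever it exists. Hence $f$ is affine on $B(p,2r)$ for each $p\in P$. It follows that
$$B(0,2r)\cap\bigcap_{p\in P}\ker Df(p)\subset V(P,\eta)\subset B(0,r).$$
This is impossible, since the intersection of the kernels is a nonzero subspace. □

**Lemma 5.2.** *Let $K\subset X$ be nonempty, separable, bounded, closed and convex. If $T_K^{\flat(2)}(x,u)\ne\emptyset$ for all $x\in K$ and $u\in T_K(x)$, then $K$ has an interior point relative to its closed affine hull.*

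*Proof.* We may assume that this hull is $X$. Let $(x_i)$ be dense in $K$ and put $x=\sum_{i\ge1}2^{-i}x_i$. Then $\pm(x_i-x)\in T_K(x)$ for all $i$, so $T_K(x)=X$.

The function $u\mapsto\sup_{0<t\le1}t^{-2}d(x+tu,K)$ is finite, convex and lower semicontinuous. Hence it is continuous, and $d(x+h,K)\le c\|h\|^2$ for some $c$ and all small $h$.

Suppose that $x+h\notin K$. There is $\varphi\in X^*$ with $\|\varphi\|=1$ and $\sup_K\varphi\le\varphi(x)+\|h\|$. Choose $h'$ with $\|h'\|=4\|h\|$ and $\varphi(h')\ge2\|h\|$. For small $h$, we get
$$\|h\|\le d(x+h',K)\le16c\|h\|^2.$$
So $\|h\|$ is bounded away from zero, and $x$ is an interior point. □

**Theorem 5.3.** *Let $K$ be a nonempty bounded closed convex subset of a Banach space. Suppose that $K$ is separable or has nonempty interior, and put $Y=\overline{\operatorname{span}}(K-K)$.*

(i) *If $T_K^{\flat(2)}(x,u)\ne\emptyset$ for all $x\in K$ and $u\in T_K(x)$, then $Y$ contains $c_0$ or is $2$-smoothable.*

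(ii) *Suppose that, for one $m\ge2$, all $x\in K$ and all $u_1,\dots,u_{m-1}$,*
$$T_K^{\flat(m)}(x,u_1,\dots,u_{m-1})=G\text{-}T_K^{\flat(m)}(x,u_1,\dots,u_{m-1}). \tag{5.2}$$
*Then $Y$ is $c_0$-saturated. In particular, if the ambient space does not contain $c_0$, then $K$ is finite dimensional.*

(iii) *Conversely, the closed unit ball of a $2$-uniformly smooth norm satisfies the hypothesis of* (i). *The closed unit ball of a polyhedral norm, that is, a ball whose finite-dimensional sections are polytopes, satisfies* (5.2) *for every $m$.*

*Proof.* Let $x\in K$ and $w\in T_K(x)$. In case (i), we have $d(x+tw,K)=O(t^2)$. In case (ii), (2.2) gives $d(x+tw,K)=o(t^2)$, so the hypothesis of (i) also holds. By Lemma 5.2, we may assume that $0$ is an interior point of $K$ in $Y$. The gauge $g$ of $K$ is then convex, Lipschitz and separating on $Y$.

Let $g(x)=1$ and $u\in Y$. Put $a=g'(x;u)$ and $w=u-ax$. Then $g'(x;w)=0$, so $w\in T_K(x)$. For small $t>0$ and $\tau=t/(1+at)$,
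$$g(x+tu)=(1+at)\,g(x+\tau w),\qquad0\le g(x+\tau w)-1\le L\,d(x+\tau w,K),$$
where $L$ is a Lipschitz constant of $g$. By positive homogeneity, $g$ satisfies $(E_2)$ in case (i) and (5.1) in case (ii). Now (i) follows from Theorem 4.1 and Lemma 2.3(ii), and (ii) follows from Theorem 5.1.

For (iii), only points with $\|x\|=1$ need attention. Let the norm be $2$-uniformly smooth and let $\varphi$ be a norming functional at $x$. Then $\|x+h\|\le1+\varphi(h)+c\|h\|^2$. If $u\in T_K(x)$, then $\varphi(u)\le0$. Hence $-\lambda x\in T_K^{\flat(2)}(x,u)$ for $\lambda>c\|u\|^2$.

Let the norm $g$ be polyhedral. Suppose that $h(t)=\sum_{i=1}^mt^iu_i$ satisfies $d(h(t),T_K(x))=o(t^m)$. Then $g'(x;h(t))\le o(t^m)$. Since $g$ is piecewise linear on $\operatorname{span}\{x,u_1,\dots,u_m\}$, we have $g(x+h(t))=1+g'(x;h(t))$ for small $t$. Thus $d(x+h(t),K)=o(t^m)$, which proves (5.2). □

*Remark 5.4.* Parts (ii) and (iii) contain Fonf's theorem [12] that polyhedral spaces are $c_0$-saturated. We do not know whether (5.2) forces $Y$ to have an equivalent polyhedral norm.

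Finally, we return to the epiderivatives compared in [5]. Let $f:X\to\mathbb R$, and order $\mathbb R$ by $\mathbb R_+$. The value $D_g^{\flat(2)}f(x,f(x),u,v)(w)$ is the set of minimal points of
$$\big\{z\mid(w,z)\in T_{\operatorname{epi}f}^{\flat(2)}((x,f(x)),(u,v))\big\}.$$
The weakly generalized epiderivative $d_w^{\flat(2)}f$ is defined in the same way, using weakly minimal points and the generalized adjacent set.

**Corollary 5.5.** *Let $X$ be an infinite-dimensional Banach space not containing $c_0$. Let $f:X\to\mathbb R$ be continuous and convex, with $f(x)\to+\infty$ as $\|x\|\to\infty$. For $x,u\in X$, put $v=f'(x;u)$.*

(i) *For all $x,u$, the map $d_w^{\flat(2)}f(x,f(x),u,v)$ is single valued on $X$.*

(ii) *For some $x,u$, it differs from $D_g^{\flat(2)}f(x,f(x),u,v)$.*

(iii) *If $X$ is not $2$-smoothable, then $T_{\operatorname{epi}f}^{\flat(2)}((x,f(x)),(u,v))=\emptyset$ for some $x,u$.*

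*Proof.* The function $f$ is separating and locally Lipschitz, and $\sigma=f'(x;\cdot)$ is continuous and sublinear. The generalized set is the tangent cone of $\operatorname{epi}\sigma$ at $(u,v)$, which is $\operatorname{epi}\sigma'(u;\cdot)$. This proves (i), and the value at $0$ is $\{0\}$.

A pair $(w,z)$ lies in the classical set if and only if
$$f(x+tu+t^2w)\le f(x)+tv+t^2z+o(t^2).$$
Also, $f(x+tu)\ge f(x)+tv$ by convexity. If (ii) failed, then $(0,0)$ would always lie in the classical set. This would give (5.1), contrary to Theorem 5.1. If the classical set were always nonempty, then $f$ would satisfy $(E_2)$, and $X$ would be $2$-smoothable. This proves (iii). □

Thus, on an infinite-dimensional $L_p$ space with $1\le p<2$, the emptiness seen in [5, Example 3.9] occurs for every continuous convex coercive objective. The last example shows the role of the assumptions.

*Example 5.6.* (i) The order $m=1$ must be excluded. For a convex set in any normed space, both first-order adjacent sets equal $T_K(x)$.

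(ii) The assumption on $c_0$ cannot be omitted from Theorem 4.1. The supremum norm of $c_0$ is polyhedral, so it satisfies (5.1) and every $(E_m)$. Since $c_0$ is not reflexive, it has no $C^{1,1}$ bump function.

(iii) Completeness is needed in Theorem 5.3(ii). The $\ell_1$ norm is polyhedral on the space of finitely supported sequences.

(iv) Boundedness is also needed there. A closed half-space in any Banach space satisfies (5.2) for every $m$.
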